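# INTERSECTING RANDOM HALF-SPACES WITH AN ARBITRARY SUBSET OF THE CUBE

Claude

*Autonomous unpublished manuscript*

*Abstract.* We intersect an arbitrary subset of $\{-1,1\}^N$ with $M$ independent random half-spaces, where $M\gg\log N\log\log N$. We prove that there is a sharp threshold for the intersection to be empty, and that it is the same for Bernoulli and for Gaussian normal vectors. The typical size of the intersection, under any probability measure, also agrees, up to a constant factor and an arbitrarily small relative change in $M$. The condition on $M$ cannot be weakened to $M\ge c\log N\log\log N$ for a small constant $c$. The results hold for all bounded, centered, unit-variance i.i.d. entries, and for all compact sets of unit vectors whose coordinates are uniformly small.

**1. Introduction.** How many random half-spaces does it take to leave nothing of the discrete cube, and how much of it is left before then? Talagrand [19] studied the second question at high temperature, with Bernoulli normal vectors. He remarked that Gaussian normal vectors give the same answers and are easier to handle. We ask whether this agreement is a property of the cube or a property of half-spaces. Does it persist when the cube is replaced by any of its subsets, and the uniform measure by any measure?

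Fix $\kappa\in\mathbb R$ and a random variable $\xi$ with $E\xi=0$, $E\xi^2=1$ and $|\xi|\le B$. Let $X^1,X^2,\dots$ be independent vectors in $\mathbb R^N$ with i.i.d. coordinates. In the *bounded model* the coordinates are distributed as $\xi$. The *Bernoulli model* is the case $\xi=\pm1$. In the *Gaussian model* they are $N(0,1)$. For a nonempty compact subset $T$ of the unit sphere, put

$$S_M(T)=\{x\in T;\ \forall k\le M,\ X^k\cdot x\ge\kappa\},\qquad \tau(T)=\sup\{M;\ S_M(T)\neq\varnothing\}.\tag{1.1}$$

We call $\tau(T)$ the capacity of $T$. We identify the cube with $Q_N=N^{-1/2}\{-1,1\}^N$, and round numbers of half-spaces down to integers. Throughout, $g$ is a standard Gaussian vector independent of the $X^k$, and

$$w(T)=E\sup_{x\in T}g\cdot x,\qquad \|T\|_\infty=\sup_{x\in T}\max_{i\le N}|x_i|.$$

There is reason to doubt that the two models agree. Let $T\subset Q_N$ be the Hamming ball of radius $\sqrt N$. Then $\max_{x\in T}X^1\cdot x$ is of order $1$ in the Bernoulli model and of order $\sqrt{\log N}$ in the Gaussian model. So replacing a single half-space can change the outcome completely.

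The earlier work on the full cube is extensive. Kim and Roche [9] and Talagrand [18] showed that its capacity is of order $N$, and Xu [22] proved that the threshold is sharp. For Gaussian vectors, the value of the capacity is the subject of [6], [8] and [16], and the free energy at positive temperature is computed in [14]. The closest result to ours is that of Nakajima and Sun [13], who prove a sharp threshold and universality for subgaussian entries and general constraints. They treat the full cube with its counting measure, and $M$ proportional to $N$.

Much less is known for general sets. Altschuler [1] obtains a sharp threshold in the margin for Gaussian vectors, and asks about Bernoulli entries. The universality theorems of Oymak and Tropp [15] and of Montanari and Saeed [12] allow general sets, but they concern continuous objectives and are designed for $M$ comparable to $N$.

We now state our results. In asymptotic statements $N\to\infty$, possibly along a subsequence, and $T$ and $M$ depend on $N$. We use the conditions

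$$\|T\|_\infty\to0,\tag{1.2}$$

$$\frac{M}{\log N\log\log N}\to\infty.\tag{1.3}$$

Condition (1.2) holds automatically when $T\subset Q_N$.

**THEOREM 1.1.** *Assume (1.2) and (1.3). Suppose that in one of the two models, bounded or Gaussian,*

$$P(S_M(T)\ne\varnothing)\ge\exp(-o(M)).$$

*Then for each $0<\varepsilon<1$, in both models, $P(S_{(1-\varepsilon)M}(T)\neq\varnothing)\to1$.*

There is no hypothesis of convexity or symmetry on $T$, and none on its cardinality.

**COROLLARY 1.2.** *Assume (1.2) and $w(T)^2/(\log N\log\log N)\to\infty$. There are deterministic numbers $m$ such that $\tau(T)/m\to1$ in probability in both models. Moreover $w(T)^2/K\le m\le Kw(T)^2$ for large $N$, where $K$ depends only on $\kappa$.*

The next result concerns the size of the intersection.

**THEOREM 1.3.** *Assume (1.2) and (1.3), and fix $p>0$. Let $\mu$ be a probability measure on $T$ and let $z\in(0,1]$, both depending on $N$. If $P(\mu(S_M(T))\ge z)\ge p$ in one of the two models, then for each $0<\varepsilon<1$, in both models,*

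$$P\big(\mu(S_{(1-\varepsilon)M}(T))\ge pz/16\big)\to1.$$

In particular, let $b_N\to\infty$, and suppose that $b_N^{-1}\log\mu(S_{tM}(T))$ converges in probability in the Gaussian model, for $t$ near $1$, to a finite deterministic limit that is continuous at $t=1$. Then at $t=1$ it has the same limit in the bounded model.

The iterated logarithm in (1.3) is needed.

**PROPOSITION 1.4.** *For each $\kappa$ there are $c>0$ and sets $T\subset Q_N$ with the following properties. In the Gaussian model, $\tau(T)\ge c\log N\log\log N$ with probability at least $1/2$ for large $N$. In the Bernoulli model, $P(\tau(T)\ge\log N)\to0$.*

Some condition like (1.2) is also needed. If $\kappa=-1$ and $T$ contains a coordinate vector, its Bernoulli capacity is infinite. Our last theorem shows that, for continuous costs, a bounded number of large coordinates is the only obstruction to universality.

For $I\subset\{1,\dots,N\}$, let $\Xi^I$ be the $M\times N$ matrix with independent entries, distributed as $\xi$ in the columns of $I$ and $N(0,1)$ in the others. We call such a matrix *mixed*, and write $\Xi$ when $I=\{1,\dots,N\}$. Given $u:\mathbb R\to\mathbb R$, put $H(y)=\sum_{k\le M}u(y_k)$.

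**THEOREM 1.5.** *For each $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$ and $B$, with the following property. Let $u:\mathbb R\to[-1,1]$ be 1-Lipschitz, let $T$ be any nonempty subset of the unit ball, and let $M\ge\delta^{-3}\log2N$. Let $T_I$ be the set of $x\in T$ for which $\{i;\ |x_i|>\delta\}=I$. Then*

$$\Big|E\sup_{x\in T}H(\Xi x)-\max_{I;\ T_I\ne\varnothing}E\sup_{x\in T_I}H(\Xi^Ix)\Big|\le\varepsilon\big(M+w(T)^2\big).\tag{1.4}$$

Only sets $I$ with at most $\delta^{-2}$ elements occur. If $\|T\|_\infty\le\delta$, the second term is that of the Gaussian model.

These results compare the two models without computing either. We give no rate of convergence, and we treat neither unbounded non-Gaussian entries nor hard constraints other than half-spaces.

**2. Overview of proof.** The usual route to universality is to replace a maximum by a free energy and apply Lindeberg's method [3]. At a fixed temperature this requires $\log\operatorname{card}T=O(M)$, which is far from true here. A subcube with $d$ free coordinates has $w(T)^2$ of order $d^2/N$. For $M$ of that order, $\log\operatorname{card}T$ is of order $\sqrt{MN}$.

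In Section 4 we cover $T$ by $e^{O(M)}$ pieces of small diameter, chosen with the majorizing measure theorem. Up to errors that $H$ cannot detect, the image of a piece $C$ is a Euclidean ball of radius $w(C)$. This is the phenomenon behind Milman's proof of Dvoretzky's theorem [11]. For bounded entries it fails in directions carried by a few rows, but a bounded $u$ ignores those directions. The radius is the Gaussian width in both models, so Lindeberg's method is needed only for the centers.

Section 5 passes from bounded penalties to hard constraints, one constraint at a time. This is also the strategy of [18] and [13]. Their estimates use the entropy of the surviving set, which is not available to us. Instead we add an independent Gaussian field to the objective, and show that a new constraint can be satisfied at a cost of order $1$. To find a point that satisfies it, we tilt the field toward the new normal vector, in the spirit of the majority vote of [9]. The factor $\log\log N$ comes from this step. Section 6 combines the two parts.

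**3. Basic lemmas.** We write $L$ for a universal constant. We write $K$ for a constant that may depend on $\kappa$, $B$ and the fixed parameters of the statement at hand, but never on $N$, $M$ or $T$. Both may change from line to line.

We use four standard facts.

(a) *The majorizing measure theorem* [20]. A finite set $T$ has partitions $\mathcal A_n$, $n\ge0$, with $\operatorname{card}\mathcal A_n\le2^{2^n}$, such that if $A_n(x)$ is the part containing $x$,

$$\forall x\in T,\qquad\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(x)\le Lw(T).\tag{3.1}$$

(b) *Its subgaussian consequence* ([21], Chapter 8). Let $Y$ have independent centered coordinates of subgaussian norm at most $b$, and let $T$ lie in the unit ball. For $t\ge1$,

$$P\Big(\sup_{x\in T}|Y\cdot x|>Lb(w(T)+t)\Big)\le4e^{-t^2}.\tag{3.2}$$

(c) *Convex concentration* [17], [2]. A convex $r$-Lipschitz function of independent variables, each bounded by $B$ or $N(0,1)$, deviates from its mean by $t$ with probability at most $K\exp(-t^2/Kr^2)$. The mixed case follows from the two pure cases by conditioning.

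(d) *Bounded differences* [2]. A function of $M$ independent rows that changes by at most $D$ when one row changes deviates from its mean by $t$ with probability at most $2\exp(-2t^2/MD^2)$.

The first lemma is a central limit theorem for maxima. In contrast with [4], the cardinality of the index set plays no role.

**LEMMA 3.1.** *For each $0<\eta\le1$ there is $\theta>0$ with the following property. Let $X$ be a mixed matrix, and let $\nu\in\mathbb R^M$ be a unit vector with $\|\nu\|_\infty\sqrt{\log2N}\le\theta$. Then for each finite $V\subset\mathbb R^N$ containing $0$,*

$$\Big|E\max_{v\in V}\nu\cdot Xv-w(V)\Big|\le\eta\,w(V).$$

PROOF. Write $w=w(V)$ and $r=\max_V|v|$. Since $0\in V$, we have $r\le\sqrt{2\pi}\,w$. Put $\sigma=\eta/5$ and

$$\Psi(y)=\max_{v\in V}y\cdot v,\qquad\psi(y)=E\Psi(y+\sigma g).$$

Then $0\le\psi-\Psi\le\sigma w$. Integration by parts gives

$$\Delta\psi(y)=\sigma^{-1}E\,g\cdot\nabla\Psi(y+\sigma g)\le w/\sigma.\tag{3.3}$$

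The vector $Y=X^T\nu$ has independent coordinates. We use the zero-bias construction of [7]. It provides variables $Y_i^*$, with the pairs $(Y_i,Y_i^*)$ independent, such that

$$EY_if(Y_i)=Ef'(Y_i^*),\qquad|Y_i^*-Y_i|\le d:=2B\|\nu\|_\infty.$$

For a bounded column, one picks $k$ with probability $\nu_k^2$ and replaces the $k$th entry by an independent zero-biased variable, which lies in $[-B,B]$. For a Gaussian column, $Y_i^*=Y_i$.

Let $g'$ be a new standard Gaussian vector and $Y(t)=\sqrt t\,Y+\sqrt{1-t}\,g'$. With $e_i$ the coordinate vectors,

$$\frac d{dt}E\psi(Y(t))=\frac12\sum_{i\le N}E\Big(\partial_i^2\psi\big(Y(t)+\sqrt t(Y_i^*-Y_i)e_i\big)-\partial_i^2\psi(Y(t))\Big).\tag{3.4}$$

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, $\gamma=\sigma^2$ and $R=1+\sqrt{2\log(N/\gamma)}$. For $\theta$ small we have $dR\le\sigma\gamma/4$. Considering the cases $|b|\le\sigma R$ and $|b|>\sigma R$ separately, we get for $|d'|\le d$

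$$|\varphi_\sigma(b-d')-\varphi_\sigma(b)|\le\gamma\varphi_\sigma(b)+\frac{\gamma}{N\sigma}.$$

As a function of one coordinate, $\Psi$ is convex and $r$-Lipschitz, so its second derivative is a positive measure of mass at most $2r$. Integrating against this measure gives

$$|\partial_i^2\psi(y+d'e_i)-\partial_i^2\psi(y)|\le\gamma\,\partial_i^2\psi(y)+\frac{2r\gamma}{N\sigma}.$$

By (3.3), the derivative (3.4) is at most $\gamma(w+2r)/2\sigma\le4\sigma w$ in absolute value. Hence $|E\Psi(Y)-w|\le5\sigma w$. □

**LEMMA 3.2.** *Let $T$ be a compact subset of the unit sphere, with $\|T\|_\infty\le1/K$ in the bounded model. If $r\ge K(1+w(T)^2)$, then $P(S_r(T)\ne\varnothing)\le2e^{-r/K}$.*

PROOF. Let $\phi(t)=\min(1,(\kappa-t)_+)$. By the Berry–Esseen theorem there is $c=c(\kappa)>0$ such that $E\phi(X^1\cdot x)\ge2c$ for all $x\in T$. Symmetrization, the contraction principle [10] and (3.2) give

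$$E\sup_{x\in T}\sum_{k\le r}\big(E\phi(X^k\cdot x)-\phi(X^k\cdot x)\big)\le K\sqrt r\,(w(T)+1)\le cr.$$

Thus $\min_T\sum_{k\le r}\phi(X^k\cdot x)$ has mean at least $cr$. It vanishes when $S_r(T)\neq\varnothing$, and we conclude by (d). □

We write $\chi_t$ for the indicator of $(-\infty,t)$. The next lemma rests on a classical bound for the density of a Gaussian maximum (see [5]), whose proof we recall.

**LEMMA 3.3.** *Let $T$ be a finite subset of the unit sphere, $h:T\to\mathbb R$ and $D\ge0$. The function*

$$t\mapsto E\max_{x\in T}\big(h(x)-D\chi_t(g\cdot x)\big)$$

*is $KD$-Lipschitz on $[\kappa-1,\kappa+1]$, where $K$ depends only on $\kappa$.*

PROOF. With $h^*=\max h$, the maximum equals

$$h^*-D+\int_{h^*-D}^{h^*}1\Big\{\max_{x;\,h(x)\ge b}g\cdot x\ge t\Big\}\,db.$$

It therefore suffices to bound the density of $\max_{x\in S}g\cdot x$ for $S\subset T$. This density is $\varphi_1(t)\Gamma(t)$, where

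$$\Gamma(t)=\sum_{x\in S}P\big(\forall y\in S,\ g\cdot(y-(x\cdot y)x)\le t(1-x\cdot y)\big).$$

The function $\Gamma$ is nondecreasing. So $\Gamma(t)\int_t^\infty\varphi_1\le1$, which bounds the density on $[\kappa-1,\kappa+1]$. □

**4. Replacing a set by exponentially many balls.** In this section $u:\mathbb R\to[-1,1]$ is 1-Lipschitz, so $|H(y)-H(y')|\le\sqrt M\,|y-y'|$.

**PROPOSITION 4.1.** *Given $\varepsilon>0$ and $A\ge1$, there are $\delta>0$ and $K$ with the following property. Let $T$ be a finite subset of the unit ball with $w(T)^2\le AM$, and let $\log2N\le\delta M$. There is a deterministic set $\mathcal P\subset T\times\mathbb R^M$, of cardinality at most $e^{KM}$, such that for every mixed matrix $X$,*

$$E\Big|\max_{x\in T}H(Xx)-\max_{(c,z)\in\mathcal P}H(Xc+z)\Big|\le\varepsilon M.$$

PROOF. Let $\eta$ be small, with $1/\eta$ an integer. In this proof $K_1$ depends only on $A$ and $B$. Taking $\delta$ small forces $M$ to be large, and we assume $\eta\sqrt M\ge2$.

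*Step 1: a net.* Let $\mathcal N=\eta\mathbb Z^M\cap[-\eta^{-2},\eta^{-2}]^M$. For $y\in\mathbb R^M$, define $[y]\in\mathcal N$ by clipping each coordinate to $[-\eta^{-2},\eta^{-2}]$ and rounding it toward zero. At most $\eta^4|[y]|^2$ coordinates are clipped. So for all $y'$,

$$[y]\cdot y\ge|[y]|^2,\qquad|H(y'+y)-H(y'+[y])|\le\eta M+2\eta^4|[y]|^2.\tag{4.1}$$

*Step 2: the pieces.* Let $n_0$ be the smallest integer with $2^{n_0}\ge M\log(3\eta^{-3})$, so that $\operatorname{card}\mathcal N\le\exp2^{n_0}$. Let $J$ be a large integer. Call $C$ a *piece of level $n$* if $n_0\le n<n_0+J$, $C\in\mathcal A_n$, and

$$2^{n/2}\operatorname{diam}C\le L\sqrt{AM}/J.\tag{4.2}$$

By (3.1), the pieces cover $T$. For each piece choose $c\in C$ and put $V=C-c$. Let $\mathcal P$ consist of all the resulting pairs $(c,z)$ with $z\in\mathcal N$ and $|z|\le w(V)$. Its cardinality is at most $e^{KM}$, where $K$ depends on $\eta$ and $J$.

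Adding a point $v$ to a set containing $0$ increases its width by at most $|v|$, and $|v|\le2$ on $V$. So for each $z$ as above we can choose $V_z$ with $0\in V_z\subset V$ and

$$\big|w(V_z)-|z|\big|\le\eta\sqrt M.$$

*Step 3: a good event.* Let $\Omega$ be the event that $\max_T|Xx|\le K_1\sqrt M$ and that

$$\Big|\max_{v\in V'}z'\cdot Xv-|z'|\,w(V')\Big|\le\eta|z'|\sqrt M\tag{4.3}$$

for every piece, every $V'$ among $V$ and the sets $V_z$, and every $z'\in\mathcal N$ with $|z'|\ge\eta\sqrt M$.

For the first requirement, apply (3.2) in $\mathbb R^{MN}$ to $\{\nu\otimes x;\ |\nu|=1,\ x\in T\}$. By the Sudakov–Fernique inequality this set has width at most $\sqrt2(\sqrt M+w(T))$. So the requirement fails with probability at most $4e^{-M}$.

For (4.3), the unit vector $\nu=z'/|z'|$ satisfies $\|\nu\|_\infty\le\eta^{-3}M^{-1/2}$. If $\delta$ is small, Lemma 3.1 shows that $E\max_{V'}\nu\cdot Xv$ is within $\eta\sqrt M/2$ of $w(V')$. This maximum is a convex function of $X$, with Lipschitz constant at most $\operatorname{diam}C$. By (c) and (4.2), each instance of (4.3) at level $n$ fails with probability at most

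$$K_1\exp(-\eta^2J^22^n/K_1)\le K_1\exp(-4\cdot2^n),$$

once $J$ is large. There are at most $2\exp(3\cdot2^n)$ instances at level $n$. Hence $P(\Omega^c)\le K_1e^{-M}$.

We now work on $\Omega$. For each $V'$ as above,

$$v\in V'\ \Rightarrow\ |[Xv]|\le w(V')+\eta\sqrt M.\tag{4.4}$$

This is clear if $|[Xv]|<\eta\sqrt M$. Otherwise apply (4.3) to $z'=[Xv]$ and use $|z'|^2\le z'\cdot Xv$.

*Step 4: the upper bound.* Let $x=c+v$ belong to a piece. By (4.4), we can shrink $[Xv]$ and round it again to obtain $z$ with $(c,z)\in\mathcal P$ and $|z-[Xv]|\le2\eta\sqrt M$. By (4.1),

$$H(Xx)\le H(Xc+z)+K_1\eta M.$$

*Step 5: the lower bound.* Let $(c,z)\in\mathcal P$. At most $A\eta^2M$ coordinates of $z$ exceed $\eta^{-1}$ in absolute value. Setting them to zero changes $H(Xc+z)$ by at most $2A\eta^2M$ and keeps the pair in $\mathcal P$. So we may assume $\|z\|_\infty\le\eta^{-1}$.

If $|z|<\eta\sqrt M$, then $H(Xc)\ge H(Xc+z)-\eta M$. Otherwise (4.3) provides $v\in V_z$ with

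$$z\cdot Xv\ge|z|^2-2\eta|z|\sqrt M.$$

Put $z'=[Xv]$. By (4.4), $|z'|\le|z|+2\eta\sqrt M$. On a clipped coordinate, $|(Xv)_k-z'_k|\le\eta^2(Xv)_k^2$. Therefore

$$z\cdot(Xv-z')\le\eta\sqrt M\,|z|+\eta|Xv|^2\le K_1\eta M.$$

These three inequalities give $|z-z'|^2\le K_1\eta M$. By (4.1),

$$H(X(c+v))\ge H(Xc+z)-K_1\sqrt\eta\,M.$$

The two maxima thus differ by at most $K_1\sqrt\eta M$ on $\Omega$, and by at most $2M$ off $\Omega$. We choose $\eta$, then $J$, then $\delta$. □

**PROPOSITION 4.2.** *Given $\varepsilon>0$ and $A\ge1$, there is $\delta>0$ with the following property. Let $T$ lie in the unit ball, with $w(T)^2\le AM$, and let $\log2N\le\delta M$. If $|x_i|\le\delta$ for all $x\in T$ and $i\notin I$, then*

$$\Big|E\sup_{x\in T}H(\Xi x)-E\sup_{x\in T}H(\Xi^Ix)\Big|\le\varepsilon M.$$

PROOF. By monotone convergence we may assume $T$ finite. It suffices to obtain an error $L\varepsilon M$. Proposition 4.1 replaces both maxima by maxima over the same set $\mathcal P$. Convolving $u$ with the $N(0,\varepsilon^2)$ density, we may also assume that its first three derivatives are bounded by $K$. Since $\log\operatorname{card}\mathcal P\le KM$, there is $\beta\le K$ such that

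$$\Phi(X)=\frac1\beta\log\sum_{(c,z)\in\mathcal P}\exp\beta H(Xc+z)$$

is within $\varepsilon M$ of the maximum over $\mathcal P$. Let $\langle\cdot\rangle$ denote the corresponding Gibbs average, and take $\delta\le1/\beta$.

For $0\le t\le1$, let $X(t)$ have independent entries, distributed as $\xi$ in the columns of $I$. In the other columns, an entry is distributed as $\xi$ with probability $t$ and is $N(0,1)$ otherwise. Let $f_{ki}(y)$ be the value of $\Phi(X(t))$ when the entry $(k,i)$ is set to $y$, and $\langle\cdot\rangle_y$ the Gibbs average in that case. Then

$$\frac d{dt}E\Phi(X(t))=\sum_{k\le M}\sum_{i\notin I}E\big(f_{ki}(\xi)-f_{ki}(g_1)\big).$$

Differentiation and Hölder's inequality give $|f'''_{ki}(y)|\le K\langle|c_i|^3\rangle_y$. Since $\beta|c_i|\le1$, the Gibbs weights at $y$ and at $y'$ differ by a factor of at most $e^{2|y-y'|}$. The first two moments of $\xi$ and $g_1$ agree, so Taylor's formula at $0$ bounds the term $(k,i)$ by $KE\langle|c_i|^3\rangle_0$.

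The actual entry of $X(t)$ is independent of the others, and lies in $[-B,B]$ with probability at least $1/2$. Hence $E\langle|c_i|^3\rangle_0\le KE\langle|c_i|^3\rangle$, where the last average is taken at $X(t)$. Since $\sum_{i\notin I}|c_i|^3\le\delta$, the derivative is at most $K\delta M$ in absolute value. This is at most $\varepsilon M$ for small $\delta$. □

PROOF OF THEOREM 1.5. If $w(T)^2\ge2M/\varepsilon$, there is nothing to prove. Otherwise Proposition 4.2 applies to each $T_I$, with $A=\max(1,2/\varepsilon)$ and error $\varepsilon M/2$. At most $(2N)^{1/\delta^2}$ of the sets $T_I$ are nonempty. By (d),

$$0\le E\sup_TH(\Xi x)-\max_IE\sup_{T_I}H(\Xi x)\le L\sqrt{M\delta^{-2}\log2N}\le L\sqrt\delta\,M.$$

The result follows for small $\delta$. □

**5. The cavity method: adding one half-space.** Fix $a>0$ and $A\ge1$. In this section $T$ is a finite subset of the unit sphere, and $m$ is a large number with $w(T)^2\le Am$. We do not assume (1.2).

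Let $h:T\to[-\infty,0]$, and let $Y$ be distributed as $X^1$ and independent of $g$. With $\max\varnothing=-\infty$, define

$$U=\max_{x\in T}\big(\sqrt m\,g\cdot x+h(x)\big),\qquad U'=\max_{x\in T,\ Y\cdot x\ge\kappa}\big(\sqrt m\,g\cdot x+h(x)\big),$$

$$\Lambda=\max(U,am)-\max(U',am).$$

Thus $\Lambda$ is the cost of imposing one more constraint.

**LEMMA 5.1.** *There is $K$, independent of $h$ and $m$, such that for $K\le s\le\sqrt m/K$,*

$$P(\Lambda>Ks^2)\le K\exp\Big(-\frac{s^2}K\Big)+KN\exp\Big(-\frac m{Ks^2}\Big).\tag{5.1}$$

*In the Gaussian model the last term can be omitted.*

PROOF. We may assume that $h$ is not identically $-\infty$. Let $x^\circ$ achieve $U$. Put $y=\sqrt m\,g+sY$, and let $x'$ maximize $y\cdot x+h(x)$. Ties are broken by a fixed order on $T$, so $x'$ is a function of $y$. Write

$$E(Y\mid y)=\frac{s}{m+s^2}\,y+e.$$

We claim that, outside an event whose probability is bounded as in (5.1),

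$$|Y\cdot x^\circ|\le s,\qquad\big|(Y-E(Y\mid y))\cdot x'\big|\le\frac{as}8,\qquad\max_T|y\cdot x|\le Km,\tag{5.2}$$

$$\max_T|e\cdot x|\le\frac{as}{16}.\tag{5.3}$$

The first bound in (5.2) holds because $x^\circ$ is independent of $Y$. For the second, condition on $y$. The coordinates of $Y$ remain independent, and are either bounded by $B$ or Gaussian with variance at most $1$. The third bound follows from (3.2) with $t=\sqrt m$.

In the Gaussian model $e=0$, so (5.3) concerns only the bounded model. Put $\alpha=s/\sqrt m$ and $\zeta_i=y_i/\sqrt m=g_i+\alpha Y_i$. The conditional law of $Y_i$ is the law of $\xi$ tilted by

$$\exp(\alpha\zeta_i\xi-\alpha^2\xi^2/2).$$

Expanding the exponential and using $E\xi=0$, $E\xi^2=1$, we find

$$\alpha|\zeta_i|\le1\ \Rightarrow\ |e_i|\le K_0\alpha^2(1+\zeta_i^2),$$

where $K_0$ denotes a constant depending only on $B$.

Let $\gamma\in(0,1)$ be a small constant, to be chosen below. The restriction on $s$ lets us assume $\alpha\le\gamma$. Put

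$$\bar e_i=e_i1_{\{\alpha|\zeta_i|\le\gamma\}},\qquad q=P(\alpha|\zeta_1|>\gamma)\le2\exp\Big(-\frac{\gamma^2m}{K_0s^2}\Big).$$

If $Nq>1$, then (5.1) is trivial, so assume $Nq\le1$. We have $e=\bar e$ except with probability $Nq$.

Since $Ee_i=0$ and $Ee_i^2\le K_0$, the Cauchy–Schwarz inequality gives $|E\bar e_i|\le K_0\sqrt q$. The vector $E\bar e$ thus has norm at most $K_0$, which is at most $as/32$ for large $s$.

Also $|\bar e_i|\le K_0\gamma\alpha(1+|\zeta_i|)$, so the independent variables $\bar e_i-E\bar e_i$ have subgaussian norm at most $K_0\gamma\alpha$. By (3.2), except with probability $4e^{-m}$,

$$\max_T|(\bar e-E\bar e)\cdot x|\le K_0\gamma\alpha(\sqrt A+1)\sqrt m\le\frac{as}{32},$$

provided $\gamma$ is small. This proves the claim.

Now assume (5.2) and (5.3). If $U\le am$, then $\Lambda=0$. Otherwise, since $h\le0$,

$$y\cdot x'\ge y\cdot x'+h(x')\ge U+sY\cdot x^\circ\ge am-s^2\ge am/2.$$

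As $m+s^2\le2m$, it follows that

$$Y\cdot x'\ge\frac{as}4-\frac{as}8-\frac{as}{16}=\frac{as}{16}\ge\kappa.$$

So $x'$ satisfies the new constraint. The same decomposition gives $Y\cdot x'\le Ks$. By the optimality of $x'$,

$$\Lambda\le U-U'\le s\,(Y\cdot x'-Y\cdot x^\circ)\le Ks^2.\qquad\square$$

For a bounded function $\phi\ge0$, put

$$F(\phi)=\max_{x\in T}\Big(\sqrt m\,g\cdot x-\sum_{k\le M}\phi(X^k\cdot x)\Big).\tag{5.4}$$

**PROPOSITION 5.2.** *Assume $m/(\log N\log\log N)\to\infty$ in the bounded model, or only $m\to\infty$ in the Gaussian model. For each fixed $D\ge0$,*

$$P(S_M(T)=\varnothing)\le P\big(F(D\chi_\kappa)<2am\big)+\frac Mm\big(Ke^{-D/K}+o(1)\big),$$

*where $K$ does not depend on $D$.*

PROOF. We first show that, uniformly in $h$,

$$E(\Lambda-D)_+\le Ke^{-D/K}+o(1).\tag{5.5}$$

Choose $s_1^2=K'\log m$, with $K'$ so large that the first term of (5.1) at $s_1$ is at most $m^{-4}$. In the bounded model, the hypothesis implies

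$$\frac{m}{\log m\,(\log N+\log m)}\to\infty.$$

So the second term of (5.1) is eventually at most $m^{-4}$ for all $s\le s_1$.

We integrate (5.1) to control the part of the expectation where $\Lambda\le Ks_1^2$. For the rest, note that $\Lambda\le\sqrt m\,(\max_Tg\cdot x)_+$, so $E\Lambda^2\le Km^2$. The Cauchy–Schwarz inequality bounds the remaining part by $Km\cdot m^{-2}$. This proves (5.5).

Let $F_j$ be defined as $F(D\chi_\kappa)$, except that violating one of the first $j$ constraints carries an infinite penalty. Put $\bar F_j=\max(F_j,am)$. Condition on all the $X^k$ with $k\ne j$. Let $h$ be minus the total penalty that they contribute to $F_j$, and let $Y=X^j$. Then $F_j=U'$ and $F_{j-1}\le\max(U',U-D)$. Hence

$$0\le\bar F_{j-1}-\bar F_j\le(\Lambda-D)_+.$$

By (5.5), $E(\bar F_0-\bar F_M)\le M(Ke^{-D/K}+o(1))$. If $F_0\ge2am$ and $S_M(T)$ is empty, then $\bar F_0-\bar F_M\ge am$. We conclude by Markov's inequality. □

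**COROLLARY 5.3.** *Let $T$ be any compact subset of the unit sphere. Assume $w(T)^2/(\log N\log\log N)\to\infty$ in the bounded model, or only $w(T)\to\infty$ in the Gaussian model. Then*

$$P(S_M(T)=\varnothing)\le\frac{KM}{w(T)^2}+o(1).$$

PROOF. Replace $T$ by a finite subset with at least half its width. Apply Proposition 5.2 with $m=w(T)^2$, $A=1$, $a=1/4$ and $D=0$. The first term tends to zero by Gaussian concentration. □

**6. Proof of Theorem 1.1 and of its consequences.** Fix $0<\varepsilon<1$ and put $M'=\lfloor(1-\varepsilon)M\rfloor$. In this section $F(\phi)$ is defined by (5.4) with $m=M$, the sum being over $k\le M'$. By (c) and (d), for each fixed bounded $\phi$,

$$P(|F(\phi)-EF(\phi)|\ge t)\le K\exp(-t^2/KM).\tag{6.1}$$

**LEMMA 6.1.** *Assume (1.2), (1.3) and $w(T)^2\le AM$. For each fixed bounded Lipschitz $\phi\ge0$, the values of $EF(\phi)$ in the two models differ by $o(M)$.*

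PROOF. Condition on $g$. The two conditional expectations always differ by at most $KM$. So by (3.2) we may assume $\max_T|g\cdot x|\le K\sqrt M$.

Given $\eta>0$, cut $T$ into at most $K/\eta$ slices. On the $j$th slice, $\sqrt M\,g\cdot x$ is within $\eta M$ of a constant $\ell_j$. By (d), in either model the conditional expectation of $F(\phi)$ is within $\eta M+o(M)$ of

$$\max_j\Big(\ell_j+E\sup_{x\text{ in slice }j}\Big(-\sum_{k\le M'}\phi(X^k\cdot x)\Big)\Big).$$

Apply Theorem 1.5 to each slice, with $u$ a fixed multiple of $-\phi$. It shows that this expression is the same in both models up to $o(M)$. Finally let $\eta\to0$. □

PROOF OF THEOREM 1.1. It suffices to prove the conclusion along subsequences on which $w(T)^2/M$ converges in $[0,\infty]$. If the limit is infinite, Corollary 5.3 applies. So assume $w(T)^2\le AM$.

We start in the model where $p_N:=P(S_M(T)\ne\varnothing)\ge e^{-o(M)}$. Condition on the first $M'$ vectors, and apply Lemma 3.2 to the set $S_{M'}(T)$ and the remaining $M-M'\ge\varepsilon M$ vectors. We obtain $a>0$, depending only on $\varepsilon$, $\kappa$ and $B$, such that

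$$P\big(S_{M'}(T)\ne\varnothing,\ w(S_{M'}(T))\ge6a\sqrt M\big)\ge p_N-2e^{-\varepsilon M/K}\ge p_N/2.$$

Fix $D>0$. Points of $S_{M'}(T)$ carry no penalty, so Gaussian concentration gives $P(F(D\chi_\kappa)\ge5aM)\ge p_N/4$. Comparing with (6.1),

$$EF(D\chi_\kappa)\ge5aM-o(M).$$

For $0<\eta<1$, choose Lipschitz functions $\phi_-$ and $\phi_+$ with

$$D\chi_{\kappa-\eta}\le\phi_-\le D\chi_\kappa\le\phi_+\le D\chi_{\kappa+\eta}.$$

Then $EF(\phi_-)\ge5aM-o(M)$. Since $\phi_-$ is continuous, we can replace $T$ by a finite subset and keep this inequality. By Lemma 6.1 it holds in the Gaussian model.

In that model, we apply Lemma 3.3 to one row at a time:

$$EF(\phi_+)\ge EF(D\chi_{\kappa+\eta})\ge EF(D\chi_{\kappa-\eta})-KD\eta M\ge EF(\phi_-)-KD\eta M.$$

Choose $\eta$ with $KD\eta\le a$. By Lemma 6.1 again, in both models

$$EF(D\chi_\kappa)\ge EF(\phi_+)\ge4aM-o(M).$$

By (6.1), $P(F(D\chi_\kappa)<2aM)\to0$. Proposition 5.2 now gives

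$$\limsup P(S_{M'}(T)=\varnothing)\le Ke^{-D/K}$$

for the finite subset, and hence for the original set. The constant $K$ does not depend on $D$, and $D$ is arbitrary. □

PROOF OF COROLLARY 1.2. Let $m$ be the largest integer with $P(\tau(T)\ge m)\ge1/2$ in the Gaussian model. Corollary 5.3 and Lemma 3.2 give $w(T)^2/K\le m\le Kw(T)^2$. By Theorem 1.1, $P(\tau(T)\ge(1-\varepsilon)m)\to1$ in both models.

Suppose that $P(\tau(T)\ge(1+\varepsilon)m)$ stayed away from zero along a subsequence, in either model. Theorem 1.1 would then give $P(\tau(T)\ge m+1)\to1$ along it in the Gaussian model. This contradicts the choice of $m$. □

PROOF OF THEOREM 1.3. Let $n=\lceil1/z\rceil\le2/z$. Let $T'$ consist of $n$ independent samples from $\mu$, independent of the $X^k$. In the model of the hypothesis,

$$P(S_M(T')\ne\varnothing)\ge p\big(1-(1-z)^n\big)\ge p/2.$$

Call $T'$ *good* if the conditional probability of this event given $T'$ is at least $p/4$. Then $T'$ is good with probability at least $p/4$.

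Theorem 1.1 applies to every sequence of good sets. So, in either model, $P(S_{M'}(T')=\varnothing\mid T')\to0$ uniformly over good $T'$. Let $\mathcal E$ be the event $\mu(S_{M'}(T))<pz/16$, which is independent of $T'$. Then

$$\frac p4P(\mathcal E)-o(1)\le P\big(\mathcal E,\ S_{M'}(T')\ne\varnothing\big)\le P(\mathcal E)\,\frac{npz}{16}\le\frac p8P(\mathcal E).$$

Hence $P(\mathcal E)\to0$. □

PROOF OF PROPOSITION 1.4. Let $R=\frac12\sqrt{\log\log N}$. Let $T\subset Q_N$ be the Hamming ball of radius $d=\lfloor R\sqrt N\rfloor$ around $x^0=N^{-1/2}(1,\dots,1)$.

Split the coordinates into $d$ blocks of size at least $\lfloor N/d\rfloor$. In each block, flip the coordinate where $g$ is smallest. This shows that

$$w(T)\ge\frac{d\sqrt{\log(N/d)}}{L\sqrt N}\ge\frac1L\sqrt{\log N\log\log N}.$$

The Gaussian statement follows from Corollary 5.3.

In the Bernoulli model, $X^k\cdot x\le X^k\cdot x^0+2R$ for all $x\in T$. So the $k$th half-space misses $T$ whenever $X^k\cdot x^0<\kappa-2R$. By the Berry–Esseen theorem, this has probability

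$$\exp(-(2+o(1))R^2)=(\log N)^{-1/2+o(1)}.$$

With probability tending to one, it happens for some $k<\log N$. □

## REFERENCES

[1] ALTSCHULER, D. J. (2023). Zero-one laws for random feasibility problems. arXiv:2309.13133.

[2] BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

[3] CHATTERJEE, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

[4] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41** 2786–2819.

[5] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* **162** 47–70.

[6] DING, J. and SUN, N. (2018). Capacity lower bound for the Ising perceptron. arXiv:1809.07742.

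[7] GOLDSTEIN, L. and REINERT, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* **7** 935–952.

[8] HUANG, B. (2024). Capacity threshold for the Ising perceptron. arXiv:2404.18902.

[9] KIM, J. H. and ROCHE, J. R. (1998). Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci.* **56** 223–252.

[10] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[11] MILMAN, V. D. (1971). A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Funct. Anal. Appl.* **5** 288–295.

[12] MONTANARI, A. and SAEED, B. (2022). Universality of empirical risk minimization. In *Conference on Learning Theory*. PMLR **178**.

[13] NAKAJIMA, S. and SUN, N. (2023). Sharp threshold sequence and universality for Ising perceptron models. In *Proc. SODA 2023*. arXiv:2204.03469.

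[14] OPENAI (2026). The free energy of the Ising random perceptron. Preprint, github.com/openai/math.

[15] OYMAK, S. and TROPP, J. A. (2018). Universality laws for randomized dimension reduction, with applications. *Inf. Inference* **7** 337–446.

[16] SHMALO, Y. (2026). The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions. arXiv:2607.11010.

[17] TALAGRAND, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* **81** 73–205.

[18] TALAGRAND, M. (1999). Intersecting random half cubes. *Random Structures Algorithms* **15** 436–449.

[19] TALAGRAND, M. (2000). Intersecting random half-spaces: toward the Gardner–Derrida formula. *Ann. Probab.* **28** 725–758.

[20] TALAGRAND, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer, Heidelberg.

[21] VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

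[22] XU, C. (2021). Sharp threshold for the Ising perceptron model. *Ann. Probab.* **49** 2399–2415.
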